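\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{\bf The Detection Boundary for Serial Dependence via a Multiscale Auto Hilbert--Schmidt Independence Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how weak serial dependence can be and still be detected from one stationary time series. Let $T$ be the sample size, and let $q$ be a lag at which the $\beta$-mixing coefficient is at most $q/T$. For $d$-dimensional observations whose lagged dependence has Sobolev smoothness $s$, the minimax separation from serial independence in total variation is of exact order
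\[
T^{-s/(2s+d)}+(\sqrt q/T)^{s/(s+d)}+q/T.
\]
On an alphabet of size $K$, detecting dependence of size $\eps$ takes $K/\eps^2+K\sqrt q/\eps+q/\eps$ observations. No Markov or other structural assumption is made. The effective sample size $T/q$ therefore does not govern the problem, and the rate for independent pairs persists over a polynomially growing range of $q$. The boundary is attained, without knowledge of $q$, by a multiscale version of the auto Hilbert--Schmidt independence criterion (AutoHSIC) that controls its level under every i.i.d.\ law at every sample size. The ordinary AutoHSIC test can have vanishing power far above the boundary.
\end{abstract}

\section{Introduction}\label{sec:intro}

A test of serial independence tells the analyst whether a series has any dynamics to model. When such a test does not reject, one would like to know how much dependence could have gone unnoticed, and whether another test would have found it. For serial correlation, the target of the portmanteau test of \citet{box}, rate-optimal procedures are available \citep{guay}. Much less is known about nonlinear dependence.

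Many tests are sensitive to nonlinear dependence. They use generalised spectra \citep{hong}, auto distance correlation \citep{zhou,davis}, or its extension to metric spaces \citep{jiang}. Recently, \citet{li} applied the Hilbert--Schmidt independence criterion (HSIC) of \citet{gretton} to the pairs $(X_t,X_{t-m})$. They obtained the null limit of the resulting AutoHSIC statistic, justified a wild bootstrap, and proved consistency against fixed alternatives with polynomially decaying $\beta$-mixing coefficients. Such results do not identify the weakest detectable alternative.

For independent pairs the corresponding question is settled. Following \citet{ingster}, the works of \citet{berrett}, \citet{albert} and \citet{kim} give the separation rate $T^{-s/(2s+d)}$ for two $d$-dimensional vectors and smoothness $s$, and a suitably tuned HSIC attains it. For a $K\times K$ table, the sample size needed to detect dependence of size $\eps$ is of order $K/\eps^2$ \citep{acharya,diakonikolas}. Recent work with dependent data addresses other hypotheses, notably independence between two processes \citep{ghoshal,diz,yao}. To our knowledge, the minimax rate for serial independence against general dependent alternatives has not been determined.

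The formulation of \citet{li} has an asymmetry that turns out to decide the answer. The null process is exactly i.i.d., whereas the alternative is restricted only through mixing. An alternative with very weak dependence at the lag of interest may have very strong dependence of higher order, which can shift the mean of a quadratic statistic and greatly inflate its variance. The usual remedy treats a series with memory $q$ as $T/q$ independent observations. This is wasteful here, because an inflated variance is itself evidence against the null.

This paper turns that observation into an optimal test. We aggregate the cross products underlying AutoHSIC over blocks of every dyadic length. Under an alternative, either some block sum is abnormally long, or the products of distant blocks are abnormally variable, or their total is close to a positive mean. Each of these events is visible in the data.

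We make four contributions. First, we prove finite-sample level and power guarantees for any bounded kernel on a Polish space. Second, we find the minimax separation up to constants, jointly in the sample size and the range of dependence. Its middle term $(\sqrt q/T)^{s/(s+d)}$ comes from processes that read long passages from a fixed random text, and look i.i.d.\ until a passage recurs. Third, when $\beta(j)=O(j^{-a})$, we show that the rate for independent pairs is attainable for all $s$ and $d$ exactly when $a\ge1$. Fourth, we show that ordinary AutoHSIC misses the boundary by a power of $T$.

Several tools are borrowed. Cross products of separate subsamples appear in \citet{shekhar} and \citet{ghoshal}. The representation of HSIC by differences of pairs, and its calibration by sign changes, follow \citet{kim} and \citet{schrab}. Bounding the linear part of a variance by the signal is a device of \citet{fromont} and \citet{albert}. The first of our three lower bounds adapts the perturbations of \citet{ingster} and \citet{paninski}, and birthday arguments are classical in distribution testing \citep{goldreich}. The work closest in spirit is that of \citet{garg} on independent but non-identically distributed samples, where tests that pool the observations also fail.

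Section~\ref{sec:def} fixes the setting. Section~\ref{sec:test} constructs the test and states its guarantees. Section~\ref{sec:minimax} gives the detection boundary, and Section~\ref{sec:compare} compares it with ordinary AutoHSIC. Section~\ref{sec:ext} treats unknown lag and smoothness, and Section~\ref{sec:conc} lists open questions. All proofs are in the supplementary material.

\section{AutoHSIC and the Range of Dependence}\label{sec:def}

For a signed measure, $\|\cdot\|_1$ is the total mass of its variation. For functions and arrays, $\|\cdot\|_p$ is the $L^p$ norm and the entrywise $\ell^p$ norm, respectively. We put $[K]=\{1,\dots,K\}$, and write $x\asymp y$ when $x/y$ lies between two positive constants.

\subsection{AutoHSIC and Its Trimmed Version}

\begin{assumption}\label{ass:stat}
$\{X_t\}$ is strictly stationary with values in a Polish space $\mathcal X$. The kernel $k$ is measurable and positive definite, has a separable reproducing kernel Hilbert space, and satisfies $k(x,x)\le1$.
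\end{assumption}

Assumption~\ref{ass:stat} is in force throughout. Let $P$ be the law of $X_t$ and $P_m$ the law of $(X_t,X_{t-m})$, and put
\[
\Delta_m=P_m-P\otimes P,\qquad Q_m=(P_m+P\otimes P)/2.
\]
We measure dependence at lag $m$ by $\|\Delta_m\|_1\in[0,2]$. With $\phi(x)=k(x,\cdot)$, a finite signed measure $\nu$ on $\mathcal X^2$ has embedding $\mu(\nu)=\int\phi(x)\otimes\phi(y)\,\mathrm d\nu$. The AutoHSIC of \citet{li} is $V_m=\|\mu(\Delta_m)\|^2$.

Part of $V_m$ may come from episodes too rare to occur in the sample. The following quantity discounts them.

\begin{definition}[Trimmed AutoHSIC]
For $\delta\ge0$, let $V_m(\delta)=\inf\{\|\mu(\nu)\|^2:\|\nu-\Delta_m\|_1\le\delta\}$.
\end{definition}

Clearly $(\sqrt{V_m}-\delta)_+^2\le V_m(\delta)\le V_m$. The noise level is described by
\[
\sigma_m^2=\iint k(x,x')^2k(y,y')^2\,\mathrm dQ_m(x,y)\,\mathrm dQ_m(x',y'),\qquad
\tau_m=\sup_{x,y}\int|k(x,x')k(y,y')|\,\mathrm dQ_m(x',y').
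\]
Both are at most one, and both depend on the process only through $P_m$.

\subsection{The Range of Dependence}

Let $\beta(j)$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge j}$ and the product of their laws.

\begin{assumption}[Range $q$]\label{ass:range}
$\beta(q)\le q/T$.
\end{assumption}

Every stationary process satisfies this with $q=T$, so the assumption only assigns a parameter to the process. One may take $q=r+1$ for an $r$-dependent process, $q\asymp\log T$ under geometric mixing, and $q\asymp T^{1/(1+a)}$ if $\beta(j)=O(j^{-a})$. Every $\beta$-mixing process admits $q=o(T)$. Dependence within $q$ consecutive observations is unrestricted.

\section{Test Statistics and Finite-Sample Theory}\label{sec:test}

We observe $X_1,\dots,X_T$ and test $H_0$: $\{X_t\}$ is i.i.d. Fix a lag $m$. If $T<16m$, the test accepts. Otherwise let $N$ be the largest number of the form $2^jm$ with $16N\le T$, so that $N>T/32$.

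For $r=1,\dots,4$, call the time interval $(4(r-1)N,\,4(r-1)N+2N]$ stretch $r$. Cut it into intervals of length $2m$, and in each interval pair the last $m$ observations with their lag-$m$ predecessors. This gives $N$ disjoint pairs $(U_i^r,W_i^r)$, listed in time order, each with law $P_m$. Define
\[
\xi_i=\tfrac14\{\phi(U_i^1)-\phi(U_i^2)\}\otimes\{\phi(W_i^1)-\phi(W_i^2)\},
\]
and define $\xi_i'$ likewise from stretches 3 and 4. These vectors have norm at most one. If the stretches were independent, $4\langle\xi_i,\xi_j'\rangle$ would be unbiased for $V_m$.

For $\ell\in\mathcal L=\{m,2m,4m,\dots,N\}$ and $b\le N/\ell$, let $S_{\ell,b}$ and $S'_{\ell,b}$ be the sums of $\xi_i$ and $\xi'_i$ over $(b-1)\ell<i\le b\ell$. Put
\[
F_\ell^2=\sum_{b,b'}\langle S_{\ell,b},S'_{\ell,b'}\rangle^2,\qquad F_0^2=\sum_{i,j}\langle\xi_i,\xi'_j\rangle^2.
\]
The two test statistics are
\[
F=\max_{\ell\in\mathcal L}F_\ell,\qquad
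D=\max_{\ell\in\mathcal L}\max_b\big\{\max(\|S_{\ell,b}\|^2,\|S'_{\ell,b}\|^2)-\ell\big\}.
\]
At the coarsest scale, $4F_N/N^2$ is the absolute value of a split-sample AutoHSIC estimate. The finer scales measure its variability. All these quantities can be computed from $O(T^2)$ kernel evaluations.

\begin{algorithm}[ht]
\caption{Multiscale AutoHSIC test at level $\alpha$}\label{alg}
\small
{\bf Step 1}: Compute $F$, $F_0$ and $D$.

{\bf Step 2}: Let $F^*$ be $F$ computed from $w_i\xi_i$ and $w'_i\xi'_i$, where the $w_i$ and $w_i'$ are independent Rademacher signs. Let $c^*$ be the lower $(1-\alpha/2)$-quantile of $F^*$ given the data.

{\bf Step 3}: Reject $H_0$ if $F>c^*$ or $D>8\alpha^{-1/2}(F_0+48/\alpha)$.
\end{algorithm}

\begin{theorem}\label{thm:level}
For every $T$, $m$ and $\alpha\in(0,1)$, Algorithm~\ref{alg} rejects with probability at most $\alpha$ under every i.i.d.\ law. Moreover, $c^*\le(2/\alpha)^{1/2}F_0$ for every data set.
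\end{theorem}

The bound on $c^*$ does not involve the number of scales, because the bootstrap versions of $F_\ell^2$ form a martingale in $\ell$. One may use this bound in place of $c^*$, and so avoid resampling, without affecting any result below.

\begin{theorem}\label{thm:power}
For each $\gamma\in(0,1)$ there is a constant $C$, depending only on $\gamma$, with the following property. Let $q\ge m$ and $\delta=C\{q/T+\beta(q)\}$. If
\begin{equation}\label{eq:power}
T^2V_m(\delta)\ge C\big[q+\alpha^{-1/2}T\sigma_m+\alpha^{-3/2}+T^2\tau_m\beta(q)\one\{\beta(q)>q/T\}\big],
\end{equation}
then Algorithm~\ref{alg} rejects with probability at least $1-\gamma$.
\end{theorem}

The test does not depend on $q$, so the most favourable $q$ may be used. Under Assumption~\ref{ass:range} and for fixed $\alpha$, it suffices that
\[
V_m(C'q/T)\ge C'(\sigma_m/T+q/T^2).
\]
Here $\sigma_m/T$ is the noise level for independent pairs. The range of dependence contributes a separate term and does not multiply this one. In particular, the test is consistent against every $\beta$-mixing process with $V_m>0$, whatever its mixing rate.

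\section{The Detection Boundary}\label{sec:minimax}

Fix $\alpha,\gamma>0$ with $\alpha+\gamma<1$, and fix $B\ge3$. For a class $\mathcal C$ of stationary processes, consider those $\eps$ for which some test has level $\alpha$ under $H_0$ and power at least $1-\gamma$ against every member of $\mathcal C$ with $\|\Delta_m\|_1\ge\eps$. Their infimum is the minimax separation $\eps^*(\mathcal C)$.

\subsection{Multivariate Time Series}

\begin{assumption}\label{ass:smooth}
$\mathcal X=[0,1]^d$, the law $P_m$ has a density $f_m$ with $\|f_m\|_2\le B$, and
\[
(2\pi)^{-2d}\int_{\mathbb R^{2d}}|\omega|^{2s}|\widehat\Delta_m(\omega)|^2\,\mathrm d\omega\le L^2,
\]
where $s,L>0$ and $\widehat\Delta_m$ is the Fourier transform of $\Delta_m$.
\end{assumption}

This is the Sobolev ball used by \citet{albert}. It restricts only the law of one lagged pair. Let $\mathcal S(q)$ be the class of processes satisfying Assumptions~\ref{ass:range} and~\ref{ass:smooth}.

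Let $h_j=2^jT^{-1/(2s+d)}$. For each $j\ge0$ with $h_j\le2$, run Algorithm~\ref{alg} with the Gaussian kernel $\exp\{-|x-x'|^2/(2h_j^2)\}$ at level $\alpha_j=\alpha/\{(j+1)(j+2)\}$. The \emph{aggregated test} rejects if any of these tests does. It has level $\alpha$ and does not involve $q$. The next theorem is our main result.

\begin{theorem}\label{thm:smooth}
For all $T$, $m$ and $q$ with $8m\le q\le T$,
\[
\eps^*\{\mathcal S(q)\}\asymp\rho(T,q):=T^{-s/(2s+d)}+\Big(\frac{\sqrt q}{T}\Big)^{s/(s+d)}+\frac qT,
\]
with constants depending only on $(\alpha,\gamma,s,d,L,B)$. The aggregated test attains the upper bound for all $q$ simultaneously. The lower bound holds even if the null law is known to be uniform and the alternatives satisfy $\beta(q)=0$.
\end{theorem}

When $s<d$ there are three regimes:
\[
\rho(T,q)\asymp
\begin{cases}
T^{-s/(2s+d)},& q\le T^{2s/(2s+d)},\\
(\sqrt q/T)^{s/(s+d)},& T^{2s/(2s+d)}\le q\le T^{2d/(s+2d)},\\
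q/T,& q\ge T^{2d/(s+2d)}.
\end{cases}
\]
When $s\ge d$ the middle regime disappears, and the transition occurs at $q=T^{(s+d)/(2s+d)}$. For example, if $s=d=1$, the rate $T^{-1/3}$ holds up to $q=T^{2/3}$. At that range, keeping every $q$th pair would give only $T^{-1/9}$.

We turn to polynomial mixing. For $a>0$ and $A\ge(2m)^a$, let $\mathcal P(a)$ be the class of processes satisfying Assumption~\ref{ass:smooth}, $\|f_m\|_\infty\le B$, and $\beta(j)\le Aj^{-a}$ for all $j\ge1$.

\begin{corollary}\label{cor:poly}
Fix $m$, $a$ and $A$. If $a\ge\min\{1,d/(2s)\}$ or $a\le s/(2d)$, then, as $T\to\infty$,
\[
\eps^*\{\mathcal P(a)\}\asymp T^{-s/(2s+d)}+T^{-a/(1+a)},
\]
and the aggregated test attains this rate. Consequently, the rate $T^{-s/(2s+d)}$ is attainable for every $s$ and $d$ if and only if $a\ge1$.
\end{corollary}

The mixing assumption of \citet{li} has $a>1$, so under it dependence costs only a constant factor. When $s\ge d$ the corollary covers every $a>0$, and the exact threshold is $a=s/(s+d)$. The mixing coefficients then need not be summable.

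\subsection{Categorical Time Series}

Let $\mathcal D(K,q)$ be the class of processes on $[K]$ that satisfy Assumption~\ref{ass:range} and $K\|P_m\|_2\le B$.

\begin{theorem}\label{thm:discrete}
For all $K\ge2$ and $8m\le q\le T$,
\[
\eps^*\{\mathcal D(K,q)\}\asymp\min\Big\{1,\ \sqrt{\frac KT}+\frac{K\sqrt q}{T}+\frac qT\Big\},
\]
with constants depending only on $(\alpha,\gamma,B)$. Algorithm~\ref{alg} with $k(x,x')=\one\{x=x'\}$ attains the upper bound.
\end{theorem}

For small $\eps$ the required sample size is thus of order $K/\eps^2+K\sqrt q/\eps+q/\eps$. The effective sample size would suggest $qK/\eps^2$.

\section{A Comparison with Ordinary AutoHSIC}\label{sec:compare}

\citet{li} estimate $V_m$ by
\[
V_{T,m}=\frac1{n(n-3)}\sum_{i\ne j}a_{ij}b_{ij},\qquad n=T-m,
\]
where $a_{ij}$ and $b_{ij}$ are the $\mathcal U$-centred versions of $k(X_i,X_j)$ and $k(X_{i-m},X_{j-m})$. They reject for large values. Their bootstrap multiplies the summands by $w_iw_j$, for i.i.d.\ standardised weights $w_i$.

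\begin{theorem}\label{thm:fail}
Let $K\to\infty$ through even integers, and let $T=\lceil K^{15/4}\rceil$, $q=\lceil K^{9/4}\log T\rceil$, $m=1$ and $k(x,x')=\one\{x=x'\}$. There are processes in $\mathcal D(K,q)$ with
\[
\|\Delta_1\|_1\asymp T^{1/10}\,\eps^*\{\mathcal D(K,q)\}
\]
against which the bootstrap test based on $V_{T,1}$ has power tending to zero. Algorithm~\ref{alg} has power tending to one against them.
\end{theorem}

These processes spread their pairs more evenly than an i.i.d.\ sequence would. The resulting negative bias of $V_{T,1}$ outweighs the signal.

\section{An Extension to Unknown Lag and Smoothness}\label{sec:ext}

\citet{li} point out that a statistic with a fixed maximum lag may miss more distant dependence. A standard majority vote removes the choice of both lag and bandwidth. For each $m\ge1$, put
\[
J_m=\big\lceil2\log_2\{m(m+1)(1+\log_2T)/\alpha\}\big\rceil,\qquad T_m=\lfloor T/J_m\rfloor.
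\]
Take $J_m$ disjoint consecutive pieces of the sample, each of length $T_m$. On each piece, run Algorithm~\ref{alg} at lag $m$ and level $1/8$, for every Gaussian bandwidth $h=2^{-i}$ with $0\le i\le\log_2T$. Reject if, for some $(m,h)$, at least half of the pieces reject.

\begin{corollary}\label{cor:adapt}
This test has level $\alpha$. For all $s,L>0$ and $m\le q\le T_m$, it has power at least $1-\gamma$ against every process in $\mathcal S(q)$ with $\|\Delta_m\|_1\ge C\rho(T_m,q)$, where $C$ depends only on $(\gamma,s,d,L,B)$.
\end{corollary}

The cost in sample size is a factor of order $\log(m+1)+\log\log T$.

\section{Conclusion}\label{sec:conc}

The detection of serial dependence is limited in three ways: by ordinary sampling noise, by long patterns that do not recur within the sample, and by episodes that do not occur in it at all. Theorems~\ref{thm:smooth} and~\ref{thm:discrete} show that, for a given range of dependence, there is no further obstruction, and that one kernel test meets all three limits.

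Some questions are left open. Corollary~\ref{cor:poly} does not cover $s/(2d)<a<\min\{1,d/(2s)\}$, a range that is non-empty only when $s<d$. We have not shown that the logarithmic cost in Corollary~\ref{cor:adapt} is necessary. Our constants are conservative, and we have not studied the test numerically. Finally, fitted residuals are not exactly i.i.d.\ under the null, so model diagnostics need a separate analysis.

\appendix
\section*{Supplementary Material}

Sections~\ref{sm:level} and~\ref{sm:power} prove the guarantees for the test. Section~\ref{sm:lower} constructs the least favourable processes. The later sections deduce the remaining results.

\section{Proofs}

We use one external result on mixing, obtained by applying the coupling lemma of \citet{berbee} recursively; see \citet[Chapter~5]{rio}. Let $Z_1,\dots,Z_r$ be segments of the process over time intervals at mutual distance at least $q$. Then, on an enlarged probability space, there are independent $\tilde Z_1,\dots,\tilde Z_r$ such that $\tilde Z_i$ has the law of $Z_i$ and $\Pr(\tilde Z_i\ne Z_i)\le\beta(q)$.

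\subsection{Proof of Theorem~\ref{thm:level}}\label{sm:level}

\begin{lemma}\label{lem:mom}
Let $Y_1,\dots,Y_n,Y_1',\dots,Y_n'$ be i.i.d.\ in a separable Hilbert space, with $\|Y_1\|^2\le u$ for some $u>0$. Put $y=n(\E\langle Y_1,Y_1'\rangle^2)^{1/2}$ and $z=n^2\|\E Y_1\|^2$.

\noindent$(a)$ The sum $\sum_{i,j}\langle Y_i,Y'_j\rangle$ has mean $z$ and variance at most $y^2+2yz$.

\noindent$(b)$ If $y\ge u$, then $\Pr(\sum_{i,j}\langle Y_i,Y'_j\rangle^2\le y^2/2)\le12u/y$.
\end{lemma}

\begin{proof}
For a symmetric function $g$, terms with no common argument are independent, so
\[
\Var\Big\{\sum_{i,j}g(Y_i,Y_j')\Big\}\le n^2\,\E g(Y_1,Y_1')^2+2n^3\,\E\big[\E\{g(Y_1,Y_1')\mid Y_1\}^2\big].
\]
The operator $\Sigma=\E(Y_1\otimes Y_1)$ has Hilbert--Schmidt norm $y/n$, hence operator norm at most $y/n$. For $g=\langle\cdot,\cdot\rangle$, the first term is $y^2$ and the second is $2n^3\langle\E Y_1,\Sigma\,\E Y_1\rangle\le2yz$. This proves $(a)$.

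For $g=\langle\cdot,\cdot\rangle^2$, the first term is at most $u^2y^2$. The conditional mean is $\langle Y_1,\Sigma Y_1\rangle$, which lies in $[0,uy/n]$ and has expectation $y^2/n^2$. The second term is therefore at most $2uy^3$. The sum has mean $y^2$, and Chebyshev's inequality gives $(b)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:level}]
Condition on the data. Let $\mathcal G_\ell$ be generated by the products $w_iw_j$ and $w'_iw'_j$ with $i,j$ in a common block of length $\ell$. These $\sigma$-fields increase with $\ell\in\mathcal L$. Given $\mathcal G_\ell$, the first signs of the blocks are still independent Rademacher variables. Hence
\[
(F^*_\ell)^2=\E\Big[\Big(\sum_{i,j}w_iw'_j\langle\xi_i,\xi'_j\rangle\Big)^2\,\Big|\,\mathcal G_\ell\Big].
\]
This is a non-negative martingale with mean $F_0^2$. Doob's inequality gives $c^*\le(2/\alpha)^{1/2}F_0$.

Under $H_0$, the $2N$ vectors $\xi_i,\xi'_i$ are i.i.d. They are symmetric, since exchanging $U_i^1$ and $U_i^2$ changes the sign of $\xi_i$. Sign changes leave $c^*$ unaltered, so $\Pr(F>c^*)=\Pr(F^*>c^*)\le\alpha/2$.

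Put $y=N(\E\langle\xi_1,\xi'_1\rangle^2)^{1/2}$. We have $\|S_{\ell,b}\|^2-\ell\le\sum_{i\ne j}\langle\xi_i,\xi_j\rangle$, where the sum is over the block. This sum has second moment at most $2\ell^2y^2/N^2$. Adding over the $2N/\ell$ blocks and over $\ell\in\mathcal L$ gives $\E D_+^2\le8y^2$. Therefore
\[
\Pr\{D>8y/\sqrt{2\alpha}\}\le\alpha/4.
\]
It remains to show that $F_0+48/\alpha\ge y/\sqrt2$ with probability at least $1-\alpha/4$. This is automatic if $y\le48/\alpha$. Otherwise it follows from Lemma~\ref{lem:mom}$(b)$ with $u=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}\label{sm:power}

Put $\eta=\gamma/4$. Let $u$ be $C_1$ times the square bracket in \eqref{eq:power}. We first choose $C_1$ large in terms of $\eta$, and then $C$ large in terms of $\eta$ and $C_1$.

Condition \eqref{eq:power} forces $V_m(\delta)>0$, hence $\delta<2$, so $q/T+\beta(q)<2/C$. Thus, for large $C$, we have $T\ge16m$ and there is $\ell\in\mathcal L$ with $q/\eta\le\ell\le2q/\eta\le N/2$. The number $N/\ell$ of blocks is even, and we write it as $2n$. We drop $\ell$ from the notation for block sums.

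\medskip\noindent{\it $(a)$ Coupling.}
Replacing the four stretches by independent copies changes any probability by at most $4\beta(q)\le\eta$. We may therefore assume that they are independent, and show that the test then accepts with probability at most $3\eta$.

Each block uses a segment of length $2\ell$ in each of two stretches. Apply the coupling to the odd segments of each stretch, and separately to its even segments, using independent auxiliary randomness for different stretches. A tilde marks quantities computed from the coupled segments. All the $\tilde S_b$ and $\tilde S'_b$ have the same law. The $\tilde S_b$ with $b$ of one parity are independent, and likewise the $\tilde S_b'$. Everything built from stretches 1 and 2 is independent of everything built from stretches 3 and 4.

Call a block \emph{bad} if either of its segments was changed. This has probability at most $2\beta(q)$. Let $t(S)=S\one\{\|S\|^2\le u\}$, and put
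\[
H_{bb'}=\langle t(S_b),t(S'_{b'})\rangle,\qquad \tilde H_{bb'}=\langle t(\tilde S_b),t(\tilde S'_{b'})\rangle.
\]

\medskip\noindent{\it $(b)$ Consequences of acceptance.}
The inner product $\langle\xi_i,\xi_j'\rangle$ is the average of the sixteen terms
\[
\pm k(U_i^{r_1},U_j^{r_3})\,k(W_i^{r_2},W_j^{r_4}),\qquad r_1,r_2\in\{1,2\},\quad r_3,r_4\in\{3,4\}.
\]
For uniformly chosen indices, $(U_i^{r_1},W_i^{r_2})$ and $(U_j^{r_3},W_j^{r_4})$ are independent with law $Q_m$. By Jensen's inequality, $\E F_0^2\le N^2\sigma_m^2$, so $F_0\le N\sigma_m/\sqrt\eta$ with probability at least $1-\eta$.

The same expansion shows that the conditional mean of $|\langle\xi_i,\xi_j'\rangle|$, given everything built from stretches 1 and 2, is at most $\tau_m$. This also holds given stretches 3 and 4, and for the coupled vectors. Since $H_{bb'}=\tilde H_{bb'}$ unless one of the two blocks is bad,
\[
\E\|H-\tilde H\|_1\le(2n)^2\cdot4\beta(q)\cdot2\ell^2\tau_m=8N^2\tau_m\beta(q).
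\]
If $\beta(q)>q/T$, we apply Markov's inequality to this bound. If $\beta(q)\le q/T$, the probability that any block is bad is at most $4(N/\ell)q/T\le\eta$. In both cases $\|H-\tilde H\|_1\le u$ with probability at least $1-\eta$.

Suppose that these two events occur and the test accepts. By Theorem~\ref{thm:level} and the choice of $C_1$, we have $F\le u$ and
\begin{equation}\label{eq:acc1}
\|S_b\|^2\le u\quad\text{and}\quad\|S_b'\|^2\le u\qquad\text{for all }b.
\end{equation}
No original block is then truncated, so $\|H\|_2=F_\ell\le u$ and $|\sum H_{bb'}|=F_N\le u$. It follows that
\begin{equation}\label{eq:acc2}
\|\tilde H\|_2\le2u\quad\text{and}\quad\Big|\sum_{b,b'}\tilde H_{bb'}\Big|\le2u.
\end{equation}
It suffices to show that one of \eqref{eq:acc1} and \eqref{eq:acc2} has probability at most $\eta$. Put $\pi=\Pr(\|\tilde S_1\|^2>u)$.

\medskip\noindent{\it $(c)$ Long block sums are frequent.}
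Suppose that $\pi\ge(4/\eta)\{1/n+\beta(q)\}$. The number of odd $b$ with $\|\tilde S_b\|^2>u$ is binomial with mean $n\pi$. It exceeds $n\pi/2$ except with probability $4/(n\pi)$. The number of bad blocks among these $n$ is less than $n\pi/2$ except with probability $4\beta(q)/\pi$. When both hold, some unchanged block violates \eqref{eq:acc1}. Hence \eqref{eq:acc1} has probability at most $\eta$.

\medskip\noindent{\it $(d)$ Long block sums are rare.}
Suppose that $\pi<(4/\eta)\{1/n+\beta(q)\}$. Since $1/n\le128q/(\eta T)$, we have $2\pi\le\delta$ for large $C$. Write $\boldsymbol\delta_x$ for the point mass at $x$, and define
\[
\nu=\frac1{2\ell}\sum_{i=1}^\ell\E\Big[\one\{\|S_1\|^2\le u\}\,(\boldsymbol\delta_{U_i^1}-\boldsymbol\delta_{U_i^2})\otimes(\boldsymbol\delta_{W_i^1}-\boldsymbol\delta_{W_i^2})\Big].
\]
Without the indicator this measure would equal $\Delta_m$. As $S_1$ and $\tilde S_1$ have the same law, $\|\nu-\Delta_m\|_1\le2\pi\le\delta$ and $\E t(\tilde S_1)=\ell\mu(\nu)/2$.

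Lemma~\ref{lem:mom} applies to each of the four $n\times n$ submatrices of $\tilde H$ obtained by fixing the parities of $b$ and $b'$. The values of $y$ and $z$ are the same for all four, and
\[
z=n^2\ell^2\|\mu(\nu)\|^2/4\ge N^2V_m(\delta)/16\ge2^{-14}(C/C_1)\,u.
\]
Choose $C$ so that $48\sqrt{u/z}\le\eta$. In particular, $z>8u$.

If $y\ge\sqrt{uz}$, part $(b)$ of the lemma gives $\|\tilde H\|_2^2>y^2/2>4u^2$, except with probability $12\sqrt{u/z}$. If $y<\sqrt{uz}$, part $(a)$ shows that the sum of each submatrix exceeds $z/2$, except with probability $4(y^2+2yz)/z^2\le12\sqrt{u/z}$. Then $\sum\tilde H_{bb'}>2z>2u$, except with probability $48\sqrt{u/z}$. In either case \eqref{eq:acc2} has probability at most $\eta$. \qed

\subsection{Least Favourable Processes}\label{sm:lower}

\begin{lemma}\label{lem:lower}
Let $\eta\in(0,1)$, let $K$ be even, and let $8m\le q\le T$. Let $\eps_0$ be any one of
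\[
\min\{1,\sqrt{K/T}\},\qquad q/T,\qquad\min\{1,K\sqrt q/T\}.
\]
There is a prior on stationary processes on $[K]$ with $\beta(q)=0$ such that:

\noindent$(a)$ the mixture law of $(X_1,\dots,X_T)$ is within total variation distance $\eta$ of the i.i.d.\ uniform law;

\noindent$(b)$ with prior probability at least $1-\eta$, we have $K\|P_m\|_2\le2$ and
\[
c\,\eps_0\le\|\Delta_m\|_1\le K\|\Delta_m\|_2\le C\eps_0,
\]
where $c,C>0$ depend only on $\eta$.
\end{lemma}

\begin{proof}
The middle inequality in $(b)$ is the Cauchy--Schwarz inequality. The first two cases share a construction. Divide a $K\times K$ array into $2\times2$ squares, and fill each with $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Call the array $\Omega$. Under the prior, its $K^2/4$ signs are independent and uniform.

Let $q'=\lfloor q/2\rfloor$. Take independent i.i.d.\ sequences $b_t\sim\text{Bernoulli}(1/2)$ and $e_t\sim\text{Bernoulli}(\lambda)$. Call the pair of times $(t,t-m)$ \emph{active} if $b_{t-m}=1$, $b_t=0$, and $e_i=1$ for some $i\in(t-q',t]$. Active pairs are disjoint. Draw the values at each active pair from the law $(1+\theta\Omega_{xy})/K^2$, where $0<\theta\le1$. Draw all other values uniformly, and make all draws independently.

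Given $\Omega$, the variable $X_t$ is a fixed function of i.i.d.\ variables indexed by $[t-q',t+m]$. The process is thus stationary, with $\beta(q)=0$. The rows and columns of $\Omega$ sum to zero, so $P$ is uniform and
\[
\Delta_m=p\,\theta\,\Omega/K^2,\qquad p=\{1-(1-\lambda)^{q'}\}/4.
\]
Hence $\|\Delta_m\|_1=K\|\Delta_m\|_2=p\theta$ and $K\|P_m\|_2\le2$.

\medskip\noindent{\it Case 1: weak perturbations.}
Take $\lambda=1$ and $\theta=c_1\eps_0$. Given the activity pattern, the sample consists of some number $n\le T$ of complete active pairs, together with independent uniform values. Let $\Omega'$ be an independent copy of $\Omega$. The chi-squared divergence of the conditional mixture from the uniform law is
\[
\E\big(1+\theta^2\langle\Omega,\Omega'\rangle/K^2\big)^n-1\le\{\cosh(4n\theta^2/K^2)\}^{K^2/4}-1\le e^{2T^2\theta^4/K^2}-1\le e^{2c_1^4}-1.
\]
This gives $(a)$ when $c_1$ is small.

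\medskip\noindent{\it Case 2: rare episodes.}
Take $\lambda=\eta/(2T)$ and $\theta=1$, so that $p\asymp q/T$. With probability at least $1-\eta$, we have $e_i=0$ for all $1-q'<i\le T$. On this event the sample is i.i.d.\ uniform.

\medskip\noindent{\it Case 3: a random text.}
Let $K_0$ and $C_0$ be large constants depending on $\eta$. If $K<K_0$, then $\eps_0\le K_0q/T$, and Case 2 with $\theta=\eps_0T/(K_0q)$ suffices. Assume that $K\ge K_0$, and put
\[
R=\Big\lceil\max\Big\{\frac{2T^2}{\eta q^2},\ \frac{C_0K^2}q\Big\}\Big\rceil,\qquad n=Rq.
\]
Then $n\ge C_0K^2$ and $K/\sqrt n\asymp\eps_0$. The prior draws a text of $R$ passages of length $q$. Its letters $x(v)$, with addresses $v=(r,j)\in[R]\times\{0,\dots,q-1\}$, are independent and uniform on $[K]$.

Given the text, the process is generated as follows. Independently at each time, with probability $1/q$, a reading starts from a uniformly chosen passage. Suppose that the latest start up to time $t$ occurred at $t-j$ with $j<q$, and chose passage $r$. Then set $I_t=(r,j)$ and $X_t=x(I_t)$. If there is no such start, set $I_t=\varnothing$ and draw $X_t$ afresh from the uniform law. This $X_t$ is a function of i.i.d.\ variables indexed by $(t-q,t]$, so the process is stationary and $\beta(q)=0$.

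Only starts in $(1-q,T]$ affect the sample. The probability that two of them choose the same passage is at most $2T^2/(q^2R)\le\eta$. Otherwise no address is read twice, and averaging over the text makes the sample exactly i.i.d.\ uniform. This proves $(a)$.

We next compute $\Delta_m$ for a fixed text. Define $g_v\in\mathbb R^K$ by $g_v(i)=\one\{x(v)=i\}-1/K$, and put $g_\varnothing=0$. Given the addresses, $X_t$ and $X_{t-m}$ are independent, so $\Delta_m$ is the cross-covariance matrix of $g_{I_t}$ and $g_{I_{t-m}}$. For $v=(r,j)$,
\[
p_v:=\Pr(I_t=v)=(1-1/q)^j/n\in[1/(4n),\,1/n].
\]
If $j<m$, the event $\{I_t=v\}$ is independent of $I_{t-m}$. If $j\ge m$, it forces $I_{t-m}=v^-:=(r,j-m)$. Therefore
\begin{equation}\label{eq:text}
\Delta_m=G-\bar g_1\otimes\bar g,\qquad
G=\sum_{v:\,j\ge m}p_v\,g_v\otimes g_{v^-},\quad
\bar g_1=\sum_{v:\,j\ge m}p_vg_v,\quad
\bar g=\sum_vp_vg_v.
\end{equation}
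Also $P=1/K+\bar g$ entrywise.

Expectations now refer to the text. In each of the three sums in \eqref{eq:text}, the summands are centred and entrywise uncorrelated. Each sum thus has expected squared $\ell^2$ norm at most $1/n$. With probability at least $1-\eta/2$,
\begin{equation}\label{eq:l2}
\|G\|_2^2+\|\bar g_1\|_2^2+\|\bar g\|_2^2\le6/(\eta n).
\end{equation}

For a lower bound, fix an entry $G_{xy}$. It has at least $7n/8$ summands, so
\[
\E G_{xy}^2=\frac{(K-1)^2}{K^4}\sum_{v:\,j\ge m}p_v^2\ge\frac{c_2}{nK^2}
\]
for an absolute constant $c_2>0$. Split the sum according to the parity of $\lfloor j/m\rfloor$. Within each part the sets $\{v,v^-\}$ are disjoint, so the summands are independent. Since $n\ge K^2$, the fourth moment of each part is at most
\[
\frac3{(nK^2)^2}+\frac1{n^3K^2}\le\frac4{(nK^2)^2}.
\]
Thus $\E G_{xy}^4\le64/(nK^2)^2$. H\"older's inequality gives $\E|G_{xy}|\ge(\E G_{xy}^2)^{3/2}(\E G_{xy}^4)^{-1/2}$. Summing over the entries, $\E\|G\|_1\ge c_3K/\sqrt n$ for an absolute constant $c_3>0$.

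Changing one letter affects at most two summands of $G$, and changes $\|G\|_1$ by at most $8/n$. By the Efron--Stein inequality, $\Var\|G\|_1\le32/n$. Hence
\begin{equation}\label{eq:l1}
\|G\|_1\ge c_3K/(2\sqrt n),
\end{equation}
except with probability $128/(c_3K)^2$. This is at most $\eta/2$ for large $K_0$.

Suppose that \eqref{eq:l2} and \eqref{eq:l1} hold. For large $C_0$,
\[
\|\bar g_1\otimes\bar g\|_1\le K\|\bar g_1\|_2\|\bar g\|_2\le\frac{3K}{\eta n}\le\frac{c_3K}{4\sqrt n}.
\]
By \eqref{eq:text}, both $\|\Delta_m\|_1$ and $K\|\Delta_m\|_2$ are then of order $K/\sqrt n$, with constants free of $C_0$. Finally,
\[
K\|P_m\|_2\le K\|P\|_2^2+K\|\Delta_m\|_2=1+K\|\bar g\|_2^2+K\|\Delta_m\|_2,
\]
which is at most $2$ for large $C_0$. This proves $(b)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:smooth} and~\ref{thm:discrete}}\label{sm:minimax}

\noindent{\it $(a)$ Lower bound on an alphabet.}
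Choose $\eta$ with $(\alpha+\eta)/(1-\eta)<1-\gamma$. Under each prior of Lemma~\ref{lem:lower}, a test of level $\alpha$ has average power at most $\alpha+\eta$. Some process satisfying part $(b)$ of the lemma therefore gives it power below $1-\gamma$. Hence $\eps^*\ge c\,\eps_0$ for each of the three values of $\eps_0$. For odd $K$, use only $K-1$ symbols, so that $K\|P_m\|_2\le3$.

\medskip\noindent{\it $(b)$ Lower bound for densities.}
Let $K=M^d$ with $M$ even. Fix a smooth non-zero function $0\le\psi\le1$ with compact support in $(0,1)^d$. Let $\psi_1,\dots,\psi_K$ be the translates of $\psi(M\,\cdot)$ to the cubes of side $1/M$ that partition $[0,1]^d$. For $0<\kappa\le1$, the functions
\[
\varphi_i=1+\kappa\Big(K\psi_i-\sum_j\psi_j\Big),\qquad i\in[K],
\]
are probability densities whose average is uniform.

Take a process from Lemma~\ref{lem:lower}, and denote its array $\Delta_m$ by $\Delta^\circ$. Replace each symbol $i$ by an independent draw from $\varphi_i$. This preserves stationarity, the property $\beta(q)=0$, and part $(a)$ of the lemma. By Jensen's inequality, the bound $K\|P_m\|_2\le2$ gives $\|f_m\|_2\le2$. The rows and columns of $\Delta^\circ$ sum to zero, so the new process has
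\[
\Delta_m(x,y)=\kappa^2K^2\sum_{i,j}\Delta^\circ_{ij}\,\psi_i(x)\psi_j(y).
\]
The summands have disjoint supports. Thus
\[
\|\Delta_m\|_1=\kappa^2\|\psi\|_1^2\,\|\Delta^\circ\|_1,\qquad\|\Delta_m\|_2=\kappa^2\|\psi\|_2^2\,K\|\Delta^\circ\|_2.
\]
Each derivative of order $\lceil s\rceil$ has $L^2$ norm at most $CM^{\lceil s\rceil}\|\Delta_m\|_2$. By H\"older's inequality in the Fourier domain, the integral in Assumption~\ref{ass:smooth} is at most $C(\kappa^2M^s\eps_0)^2$.

For the three values of $\eps_0$, take respectively
\[
M=2\lceil T^{1/(2s+d)}\rceil,\qquad M=2,\qquad M=2\lceil(T/\sqrt q)^{1/(s+d)}\rceil.
\]
Then $\eps_0$ is of order $T^{-s/(2s+d)}$, $q/T$ and $(\sqrt q/T)^{s/(s+d)}$, respectively, and $M^s\eps_0$ is bounded. A small constant $\kappa$ therefore ensures Assumption~\ref{ass:smooth}. The argument of $(a)$ gives $\eps^*\ge c\rho(T,q)$.

\medskip\noindent{\it $(c)$ Upper bound on an alphabet.}
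Here $\|\mu(\nu)\|=\|\nu\|_2\ge\|\nu\|_1/K$, so $V_m(\delta)\ge(\|\Delta_m\|_1-\delta)_+^2/K^2$. Also $K\|P\|_2^2\le K^2\|P_m\|_2^2\le B^2$, which gives $\sigma_m=\|Q_m\|_2\le B^2/K$. Under Assumption~\ref{ass:range}, condition \eqref{eq:power} therefore holds once
\[
\|\Delta_m\|_1\ge C'q/T\quad\text{and}\quad T^2\|\Delta_m\|_1^2/K^2\ge C'(q+T/K).
\]
Together with the trivial bound $\eps^*\le2$, this proves Theorem~\ref{thm:discrete}.

\medskip\noindent{\it $(d)$ Upper bound for densities.}
Consider the Gaussian kernel with bandwidth $h$. The marginal density has $L^2$ norm at most $B$, so the density of $Q_m$ has $L^2$ norm at most $B^2$. Young's inequality gives $\sigma_m\le Ch^d$.

Let $\chi$ be a Schwartz function on $\mathbb R^{2d}$ with $0\le\widehat\chi\le1$, with $\widehat\chi=1$ on $\{|\omega|\le1\}$, and with $\widehat\chi=0$ on $\{|\omega|\ge2\}$. Put $\chi_h=h^{-2d}\chi(\cdot/h)$. For any finite signed measure $\nu$, Plancherel's identity gives
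\[
\|\mu(\nu)\|^2=\frac{(2\pi h^2)^d}{(2\pi)^{2d}}\int e^{-h^2|\omega|^2/2}|\widehat\nu(\omega)|^2\,\mathrm d\omega\ge c\,h^{2d}\|\chi_h*\nu\|_2^2.
\]
On the unit cube the $L^2$ norm dominates the $L^1$ norm. Moreover, $\|\Delta_m-\chi_h*\Delta_m\|_2\le Lh^s$ and $\|\chi_h*(\nu-\Delta_m)\|_1\le\|\chi\|_1\|\nu-\Delta_m\|_1$. Therefore
\begin{equation}\label{eq:gauss}
V_m(\delta)\ge c\,h^{2d}\big(\|\Delta_m\|_1-Lh^s-\|\chi\|_1\delta\big)_+^2.
\end{equation}

Write $\rho=\rho(T,q)$, and suppose that $\|\Delta_m\|_1\ge C_2\rho$ for a large constant $C_2\ge2$. Then $h_0^s\le\rho\le1$, so some $h=h_j$ on the grid lies in $[\rho^{1/s},2\rho^{1/s}]$. The $\delta$ of Theorem~\ref{thm:power} is $O(\rho)$, and \eqref{eq:gauss} gives $V_m(\delta)\ge c\,C_2^2h^{2d}\rho^2/4$. Now
\[
T^2h^{2d}\rho^2\ge T^2\rho^{2(s+d)/s}\ge q,\qquad
T^2h^{2d}\rho^2\ge4^{-s}(h/h_0)^{2s+d}\,Th^d,\qquad Th^d\ge1.
\]
The factor $(h/h_0)^{2s+d}=2^{j(2s+d)}$ dominates $\alpha_j^{-3/2}$ up to a constant. Thus \eqref{eq:power} holds at level $\alpha_j$ when $C_2$ is large. This proves Theorem~\ref{thm:smooth}. Steps $(c)$ and $(d)$ use only $q\ge m$. \qed

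\subsection{Proofs of Corollaries~\ref{cor:poly} and~\ref{cor:adapt}}

\begin{proof}[\bf Proof of Corollary~\ref{cor:poly}]
With $q=\lceil(AT)^{1/(1+a)}\rceil$ we have $\mathcal P(a)\subset\mathcal S(q)$. The three terms of $\rho(T,q)$ decay with exponents
\[
\frac s{2s+d},\qquad\frac{(2a+1)s}{(2a+2)(s+d)},\qquad\frac a{1+a}.
\]
The second is at least the first when $a\ge d/(2s)$, and at least the third when $a\le s/(2d)$. This gives the upper bound in those cases.

It remains to treat $a\ge1$ with $d>2s$. Apply Theorem~\ref{thm:power} with $h=h_0$ and $q=\lceil h^{-2s}\rceil$. Then $\beta(q)\le Ah^{2s}$ and $q/T=O(h^d)$, so $\delta=O(h^s)$. The bound on $\|f_m\|_\infty$ gives $\tau_m=O(h^{2d})$. As $T=h^{-2s-d}$, the bracket in \eqref{eq:power} is $O(h^{-2s})$. If $\|\Delta_m\|_1\ge C_2h^s$ with $C_2$ large, \eqref{eq:gauss} gives $T^2V_m(\delta)\ge c\,C_2^2h^{-2s}/4$. Hence \eqref{eq:power} holds.

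For the lower bound, use Cases 1 and 2 of Lemma~\ref{lem:lower} with $q=\lceil T^{1/(1+a)}\rceil$, transferred to $[0,1]^d$ as above. Their pair densities are at most $2$. We check the mixing condition, which is automatic for $j\le2m$ and for $j\ge q$.

For $j>2m$, the past $(X_t)_{t\le0}$ and the future $(X_t)_{t\ge j}$ share no underlying variables except at most $q'$ of the $e_i$. In Case 1 these are constant, so $\beta(j)=0$. In Case 2, replace them by independent copies when generating the future. This makes the future independent of the past, and changes it with probability at most $2\lambda q'$. Thus, for $2m<j<q$,
\[
\beta(j)\le q/(2T)\le2^aq^{-a}\le Aj^{-a}.
\]

For the last assertion, $a\ge1$ implies $a/(1+a)>s/(2s+d)$ for all $s$ and $d$. If $a<1$, the reverse inequality holds for large $s$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:adapt}]
Under $H_0$ the pieces are independent. For a given $(m,h)$, at least half of them reject with probability at most $2^{J_m}8^{-J_m/2}=2^{-J_m/2}$. The sum of these bounds over $(m,h)$ is at most $\alpha$.

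Under the alternative, $\beta(q)\le q/T_m$. We may assume that $\rho=\rho(T_m,q)\le1$. Since $\rho^{1/s}\ge1/T$, the grid contains some $h\in[\rho^{1/s},2\rho^{1/s}]$. By step $(d)$ of Section~\ref{sm:minimax}, each piece accepts at this bandwidth with probability at most $\gamma/2$ when $C$ is large. By Markov's inequality, more than half of the pieces accept with probability at most $\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}

Fix two cyclic sequences on $[K]$. In the first, every ordered pair of symbols occurs exactly once in consecutive positions. In the second, every ordered pair of opposite parity occurs exactly once, and no other pair occurs. Both exist as Eulerian circuits.

At each time the process restarts, independently, with probability $\lambda=K^{-9/4}$. At a restart it chooses the second circuit with probability $1/K$, and the first otherwise. It follows that circuit from a uniform position until the next restart.

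The process is stationary, $P$ is uniform, and $\beta(j)\le(1-\lambda)^j$. Let $\Gamma$ be the array equal to $K^{-2}$ on pairs of opposite parity and to $-K^{-2}$ elsewhere. Then $\Delta_1=(1-\lambda)\Gamma/K$. The process therefore belongs to $\mathcal D(K,q)$, and $\|\Delta_1\|_1\asymp K^{-1}$. Theorem~\ref{thm:discrete} gives $\eps^*\asymp K^{-11/8}$, so the ratio is of order $K^{3/8}\asymp T^{1/10}$. Since $\gamma$ is arbitrary, the same theorem shows that the power of Algorithm~\ref{alg} tends to one.

Let $O$ be the table of counts of the $n=T-1$ pairs, and let $E=O-n/K^2$ entrywise. Condition on the restart times and the choices of circuit, and split $E$ into three parts.

The first part is the sum of the centred counts within runs. These are independent across runs. Complete circuits cancel, so each has expected squared norm at most $K^2$. The second part is the sum of the centred indicators of pairs that straddle a restart. These form a $1$-dependent sequence with norms at most one. The third part is $n'\Gamma$, where $n'$ counts the pairs within runs of the second circuit. The indicator of that circuit has mean $1/K$ and lag-$j$ autocorrelation $(1-\lambda)^j$. Hence $\E(n')^2\le n^2/K^2+2n/(\lambda K)$. As $\|\Gamma\|_2=1/K$,
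\[
\E\|E\|_2^2\le3\Big\{K^2(1+\lambda n)+3\lambda n+\frac{n^2}{K^4}+\frac{2n}{\lambda K^3}\Big\}=o(n).
\]

Let $r$ and $c$ be the vectors of row and column sums of $O$. Their entries differ from $n/K$ by at most $\sqrt K\|E\|_2=o_p(n/K)$. Moreover,
\[
\|O-rc^\top/n\|_2\le3\|E\|_2+K\|E\|_2^2/n=o_p(\sqrt n).
\]
Expanding the $\mathcal U$-centred product gives
\begin{align*}
n(n-3)V_{T,1}&=\|O\|_2^2-n+\frac{(\|r\|_2^2-n)(\|c\|_2^2-n)}{(n-1)(n-2)}-\frac{2(r^\top Oc-\|r\|_2^2-\|c\|_2^2+n)}{n-2}\\
&=\|O-rc^\top/n\|_2^2-n+O_p(n/K).
\end{align*}
Thus $TV_{T,1}\to-1$ in probability.

On the other hand, $a_{ij}=\one\{X_i=X_j\}+O_p(1/K)$ uniformly in $i\ne j$, and similarly for $b_{ij}$. It follows that
\[
\sum_{i\ne j}a_{ij}^2b_{ij}^2=O_p\big(\|O\|_2^2+n^2/K^2\big)=O_p(n^2/K^2).
\]
The bootstrap version of $TV_{T,1}$ therefore has conditional mean zero and conditional variance $O_p(K^{-2})$. Its critical value tends to zero in probability, so the rejection probability tends to zero. \qed

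\end{document}
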